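# JOINT ASYMPTOTIC NORMALITY OF REGRESSION ESTIMATES WITHOUT UNDERSMOOTHING

Claude

*Autonomous unpublished manuscript*

Let the regression function $m$ of $Y$ on $X\in R^d$ have Hölder smoothness $s_i$ in the $i$th coordinate. We ask when estimates converging at the minimax rate can be jointly asymptotically normal about $m$ itself, for each fixed $m$ and at almost all points. If $X$ has a density and $Y$ satisfies moment conditions, this is possible if and only if at least one $s_i$ is an integer. If none is, no confidence set with length of minimax order has asymptotically exact coverage. For a larger class of designs, called thick, which may be singular and are assumed known, we solve the corresponding problem for randomly drawn points. The criterion is that the design be dominated by measures satisfying a differential equation.

## 1. Introduction and summary

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a sample from the distribution of $(X,Y)$, let $\mu$ be the distribution of $X\in R^d$, and put $m(x)=E[Y\mid X=x]$. For $d=1$, assuming two bounded derivatives, Schuster (1972) proved that the errors of the Nadaraya–Watson estimate at distinct points are asymptotically independent and normal. He centered the estimate at $m$ rather than at its expectation, as confidence intervals require. The price was the bandwidth condition $na_n^5\to0$, now called undersmoothing, which excludes the optimal rate. A condition of this kind is still present in the version of Schafgans and Zinde-Walsh (2026), who allow singular designs.

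The usual alternatives give up something else. The bias corrections of Calonico, Cattaneo and Farrell (2018) use additional smoothness. Armstrong and Kolesár (2020) bound the bias, and Hall and Horowitz (2013) calibrate for most points; both obtain conservative intervals. Low (1997) and Pfanzagl (2000) limit what can be achieved uniformly or locally uniformly over a class of functions. Schuster's theorem, however, concerns one fixed $m$, and Brown, Low and Zhao (1997) showed that such statements can evade uniform lower bounds. We therefore ask whether undersmoothing is necessary in Schuster's own sense, when every procedure is allowed.

Suppose first that $X$ has a density. If all the exponents $s_i$ are integers, a higher order method removes the bias almost everywhere, by Lebesgue's theorem. This is essentially folklore. We show that *one* integer exponent suffices, however small the others are. When the density is as smooth as $m$, the Nadaraya–Watson estimate itself works, with a special square integrable kernel. We also show that nothing works when no exponent is an integer. Thus undersmoothing is unnecessary for exponents $(1,\frac1{10})$ and necessary for $(\frac52,\frac52)$.

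Theorem 2 extends this dichotomy to singular designs. For every design satisfying a two-sided doubling condition, exact inference at the optimal rate forces $\mu$ to be dominated by a solution of a differential equation. For thick designs this condition is also sufficient. The answer can depend on the order of smoothness in an algebraic way: for each $l$ we exhibit a planar design for which exact inference with $s$ bounded derivatives is possible precisely when $s\ge l$. None of our positive results is asserted uniformly in $m$.

Several ideas are borrowed. Our kernel is of hyperbolic cross type; compare Neumann and von Sachs (1997). The first order case of our differential condition appears in the work of Alberti and Marchese (2016) on Rademacher's theorem, and De Philippis and Rindler (2016) study measures satisfying equations of higher order. The impossibility proof combines Baire's theorem with the completeness argument familiar from similar tests.

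## 2. Statement of the theorems

Fix $s_1,\dots,s_d>0$. We write
$$\kappa=\sum 1/s_i,\qquad \delta_ru=(r^{1/s_1}u_1,\dots,r^{1/s_d}u_d),\qquad B(x,r)=x+\delta_r[-1,1]^d,$$
and $|\alpha|_s=\sum\alpha_i/s_i$ for a multi-index $\alpha$. The supremum norm is $\|\cdot\|$, and test functions are smooth with compact support.

Let $\mathcal D$ be a set of multi-indices with $|\alpha|_s=1$ which contains $s_ie_i$ whenever $s_i$ is an integer. Put $Dm=(\partial^\alpha m)_{\alpha\in\mathcal D}$, with derivatives taken in the sense of distributions. For noninteger $s_i$, with integer part $l_i$, put
$$Q_im(y,t)=\{\partial_i^{l_i}m(y+te_i)-\partial_i^{l_i}m(y)\}/|t|^{s_i-l_i}.$$
Let $[m]_0=\max_i\|Q_im\|$ and $[m]=\max([m]_0,\|Dm\|)$, an empty maximum being zero. We denote by $H$ the class of bounded continuous $m$ with $[m]<\infty$. The smallest $\mathcal D$ gives the usual *anisotropic Hölder class*. If all $s_i$ equal an integer $s$, the largest $\mathcal D$ gives the functions with $s$ bounded derivatives.

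Let $\chi$ be an even test function on $R$ with integral one and vanishing moments of orders $1,\dots,\lceil\max s_i\rceil$. Put
$$\psi(u)=\prod\chi(u_i),\qquad\psi_\epsilon(u)=\epsilon^{-\kappa}\psi(\delta_\epsilon^{-1}u),\qquad\Delta_j=\psi_{2^{-j-1}}-\psi_{2^{-j}}.$$
Let $E_j$ be convolution in the first coordinate alone with $\chi(\cdot/R_j)/R_j$, where $R_j=2^{j(\kappa+1)}$. Our kernel $k$ is the limit in $L^2$ of
$$K_J=\psi+\sum_{0\le j<J}E_j\Delta_j. \tag{1}$$

**THEOREM 1.** *Suppose that $s_1$ is an integer, $X$ has a density $g$, and $m\in H$. Suppose that $E[|Y|^3\mid X=x]$ is bounded and $V[Y\mid X=x]$ is bounded away from zero. Put $r=n^{-1/(2+\kappa)}$. The following hold for all distinct $x_1,\dots,x_p$ in a set of $\mu$-measure one.*

(i) *If $g\in H$ and*
$$m_n(x)=\sum Y_ik(\delta_r^{-1}(X_i-x))\Big/\sum k(\delta_r^{-1}(X_i-x)),$$
*then $r^{-1}(m_n(x_j)-m(x_j))_{j\le p}$ is asymptotically normal with mean zero and diagonal covariance matrix with entries $V[Y\mid X=x_j]\int k^2/g(x_j)$.*

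(ii) *For arbitrary $g$ there are weights $W_i(x)$, computed from $X_1,\dots,X_n$ without knowledge of $g$ or $[m]$, with the following property. If $\hat m=\sum W_iY_i$ and $\hat\sigma^2=\sum W_i^2(Y_i-\hat m)^2$, then $\hat\sigma(x_j)=O_P(r)$, and the ratios $(\hat m(x_j)-m(x_j))/\hat\sigma(x_j)$ are asymptotically independent and standard normal.*

For a general design, the rate which balances bias and variance is
$$r_n(x)=\inf\{r>0:nr^2\mu(B(x,r))\ge1\};$$
compare Schmidt-Hieber and Zamolodtchikov (2022). With a density, $r_n(x)$ is almost everywhere of the minimax order $n^{-1/(2+\kappa)}$.

We call $\mu$ *regular* if for $\mu$-almost every $x$ there is an integer $b$ such that $\mu(B(x,br))/\mu(B(x,r))$ stays between 2 and a finite bound as $r\to0$. We call $\mu$ *thick* if for $\mu$-almost every $x$ there is $c(x)>0$ such that
$$\liminf_{r\to0}\mu(x+\delta_rS)/\mu(B(x,r))\ge c(x)|S| \tag{2}$$
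for every bounded coordinate rectangle $S$, where $|S|$ is Lebesgue measure. Taking $S=B(0,b)$ and $S=B(0,1/b)$ shows that thick designs are regular. Every design with a density is thick, with $c(x)=2^{-d}$.

A family $T=(T_\alpha)_{\alpha\in\mathcal D}$ of finite signed measures is *admissible* if, for some $C$ and all test functions $\varphi$,
$$\Big|\int D\varphi\cdot dT\Big|\le C(\|\varphi\|+[\varphi]_0). \tag{3}$$
When all exponents are integers, this says that $\sum(-\partial)^\alpha T_\alpha$ is a finite measure. We put $|T|=\sum|T_\alpha|$.

In the next theorem procedures may be randomized and may depend on $\mu$. The point $X$ is drawn from $\mu$ independently of the sample. We write $P_m$ for the model with independent standard normal errors.

**THEOREM 2.** *If $\mu$ is thick, the following are equivalent.*

(a) *$\mu\ll|T|$ for some admissible $T$.*

(b) *There are estimates such that $(\hat m_n(X)-m(X))/r_n(X)\to0$ in probability whenever $m\in H$ and the conditional variance is bounded.*

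(c) *There are estimates such that, under the same conditions and for every $p$, the distribution of $((\hat m_n(x_j)-m(x_j))/r_n(x_j))_{j\le p}$ converges to the standard normal distribution, in $\mu^p$-measure with respect to $(x_1,\dots,x_p)$.*

(d) *For some $q\in(0,1)$ there are confidence sets $I_n(x)$ such that, for every $m\in H$, $|I_n(X)|/r_n(X)$ is bounded in probability under $P_m$ and $P_m\{m(x)\in I_n(x)\}\to q$ in $\mu$-measure.*

*The implication from* (d) *to* (a) *holds for every regular $\mu$.*

We do not assert that (a) is sufficient for designs which are not thick. Unlike those of Theorem 1, our estimates in (c) are randomized.

**COROLLARY 1.** *Let $H$ be the anisotropic Hölder class. If $X$ has a density, then* (a)–(d) *hold if and only if some $s_i$ is an integer. If none is,* (d) *fails even on any given set of positive $\mu$-measure. If $d=1$ and $\mu$ is regular, then* (d) *holds if and only if $s_1$ is an integer and $X$ has a density.*

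For the second corollary, continue unit vectors $\xi_1,\dots,\xi_l$ periodically to an infinite sequence. Let $f_0$ be the standard normal density on $R^d$, and let $\mu_j$ have density
$$f_j(y)=f_0(y)\prod_{i\le j}\{1+\tfrac12\cos(N_i\,\xi_i\cdot y)\}.$$

**COROLLARY 2.** *If $N_j$ increases fast enough, $\mu_j$ converges to a multiple of a thick distribution $\mu$. For this design and the class of functions with $s$ bounded derivatives,* (a)–(d) *hold if and only if a nonzero homogeneous polynomial of degree $s$ vanishes at $\xi_1,\dots,\xi_l$. For pairwise nonparallel vectors in the plane, the condition is $s\ge l$.*

## 3. Proof of Theorem 1

We abbreviate
$$\langle K,f\rangle_{x,r}=\int K(u)f(x+\delta_ru)\,du.$$
The boxes $B(x,r)$ are the balls of a metric, so the differentiation theorem for asymptotically doubling measures applies ([7], Section 3.4). It states that, for regular $\mu$ and any finite signed measure $\Theta$,
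$$\Big|\Theta-\frac{d\Theta}{d\mu}(x)\,\mu\Big|(B(x,r))=o(\mu(B(x,r)))\quad\text{for $\mu$-almost every }x. \tag{4}$$
Lebesgue points are always taken with respect to these boxes.

Smoothing one coordinate at a time gives $\|m-\psi_\epsilon*m\|\le C\epsilon[m]$. More generally,
$$\|\partial^\beta(m-\psi_\epsilon*m)\|\le C\epsilon^{1-|\beta|_s}[m]\qquad(|\beta|_s<1). \tag{5}$$
To see this, put $\epsilon_j=2^{-j}\epsilon$ and differentiate the first factor of each term in
$$m-\psi_\epsilon*m=-\psi_\epsilon*(m-\psi_\epsilon*m)+\sum_{j\ge0}(\psi_{\epsilon_{j+1}}+\psi_{\epsilon_j})*(\psi_{\epsilon_{j+1}}-\psi_{\epsilon_j})*m.$$

The proof rests on two lemmas.

**LEMMA 1.** *Let $s_1$ be an integer. Then $K_J$ converges in $L^2$, and $|\langle K_J,f\rangle_{x,r}-f(x)|\le Cr[f]$ for $f\in H$. At a Lebesgue point of $\partial_1^{s_1}f$, this difference is $o(r)$ as $r\to0$ and $J\to\infty$ in any manner.*

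PROOF. Young's inequality in the first coordinate gives $\|E_j\Delta_j\|_2\le CR_j^{-1/2}2^{j\kappa/2}=C2^{-j/2}$, which proves convergence. By (1),
$$\langle K_J,f\rangle_{x,r}-f(x)=\{\langle\psi_{2^{-J}},f\rangle_{x,r}-f(x)\}-\sum_{j<J}\langle\Delta_j-E_j\Delta_j,f\rangle_{x,r}.$$
The first term is at most $C2^{-J}r[f]$ in absolute value. Also $|\langle\Delta_j,f\rangle_{y,r}|\le C2^{-j}r[f]$ for every $y$, and $E_j$ integrates over $y$ with total variation $\|\chi\|_1$. The $j$th summand is therefore at most $C2^{-j}r[f]$, however large $R_j$ may be.

On every line parallel to $e_1$, the moments of $\Delta_j-E_j\Delta_j$ vanish up to order $s_1$. Hence this function equals $(-\partial_1)^{s_1}\varphi_j$ for a test function with $\int\varphi_j=0$. The $j$th summand is then $r\langle\varphi_j,\partial_1^{s_1}f\rangle_{x,r}$, which is $o(r)$ at a Lebesgue point. Dominated convergence in $j$ finishes the proof.

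**LEMMA 2.** *Suppose that (2) holds at $x$, that $r\to0$, and that $N=n\mu(B(x,r))\to\infty$. Fix a test function $K$ and $\eta>0$. With probability tending to one there are weights $W_i$, depending only on $X_1,\dots,X_n$ and vanishing for $X_i$ outside a box $B(x,Cr)$, such that $\max|W_i|\le C/N$,*
$$\sum W_i^2\le\frac{2\|K\|_2^2}{c(x)N},\qquad\text{and}\qquad\Big|\sum W_if(X_i)-\langle K,f\rangle_{x,r}\Big|\le\eta r[f]\quad\text{for all }f\in H. \tag{6}$$

PROOF. Let $\Pi$ be the space of polynomials of degree less than $s_i$ in the $i$th variable, for each $i$. Successive interpolation in the coordinates shows that, on any $B(y,t)$, $f$ is within $Ct[f]$ of a member of $\Pi$.

Tile $R^d$ by translates $S$ of $B(0,\epsilon)$, where $\epsilon\le1$, and retain the tiles meeting the support of $K$. Put $u_i=\delta_r^{-1}(X_i-x)$. By (2) and Chebyshev's inequality, with probability tending to one,
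$$N^{-1}\sum_{u_i\in S}\pi(u_i)^2\ge\tfrac12c(x)\int_S\pi^2\qquad(\pi\in\Pi)$$
on each retained tile, and these tiles contain at most $C_1N$ points, with $C_1$ independent of $\epsilon$.

Define $\pi_S\in\Pi$ by requiring $N^{-1}\sum_{u_i\in S}\pi_S(u_i)\pi(u_i)=\int_SK\pi$ for all $\pi\in\Pi$. Put $W_i=\pi_S(u_i)/N$ for $u_i\in S$. Taking $\pi=\pi_S$ and applying the Schwarz inequality gives the first part of (6). It also bounds $\int_S\pi_S^2$, and hence $N\max|W_i|$.

Since the weights integrate $\Pi$ exactly on each tile, the error in (6) is at most $C\epsilon r[f](\sum|W_i|+\|K\|_1)$. Here $\sum|W_i|\le(2C_1/c(x))^{1/2}\|K\|_2$, so it suffices to take $\epsilon$ small.

We now prove (i). We may take $\mathcal D$ minimal. The functions $g$ and $w=mg$ then belong to $H\cap L^2$. Let $v=gE[Y^2\mid X=\cdot\,]$. Consider points where $g>0$ which are Lebesgue points of $v$, $\partial_1^{s_1}g$ and $\partial_1^{s_1}w$. With $k_i=k(\delta_r^{-1}(X_i-x))$ and $Z_i(x)=(Y_i-m(x))k_i$,
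$$r^{-1}(m_n(x)-m(x))=r\sum Z_i(x)\Big/\Big(r^2\sum k_i\Big).$$
Recall that $nr^\kappa=r^{-2}$. By Lemma 1 the denominator has mean $g(x)+o(r)$, and its variance is $O(r^2)$. The numerator has mean $r^{-1}\langle k,w-m(x)g\rangle_{x,r}\to0$. Since $k^2$ is integrable and $g,w,v$ are bounded, its variance tends to $g(x)V[Y\mid X=x]\int k^2$.

At distinct points $x,x'$, the covariance of the numerators is bounded by
$$C\int|k(u)\,k(u+\delta_r^{-1}(x-x'))|\,du+o(1)\to0.$$
Lindeberg's condition holds because
$$r^{-\kappa}E[Z_1^2;\,r|Z_1|>\eta]\le C\int k^2\min(1,r|k|/\eta)\to0.$$
The Cramér–Wold device now gives (i).

For (ii), let $x$ be a Lebesgue point of $g$ and $\partial_1^{s_1}m$ with $g(x)>0$. Let $\hat N$ be the number of $X_i$ in $B(x,r)$. Take the largest $J\le n$ for which there are weights vanishing outside $B(x,1/J)$ and satisfying
$$\max|W_i|\le r/J,\qquad\hat N\sum W_i^2\le2^{d+2}\|K_J\|_2^2,$$
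$$\Big|\sum W_if(X_i)-\langle K_J,f\rangle_{x,r}\Big|\le r[f]/J\quad\text{for all }f\in H.$$
Use the weights of least norm, or zero weights if there is no such $J$. By Lemma 2, $J\to\infty$ in probability and $\sum W_i^2=O_P(r^2)$. By Lemma 1, the conditional bias is $o_P(r)$.

We also need a lower bound on the variance. Fix, for use here and later, a test function $0\le\zeta\le1$ which equals one on $B(0,1)$ and vanishes outside $B(0,2)$. Let $f=r\zeta(\delta_{Lr}^{-1}(\cdot-x))$, so that $[f]=[\zeta]/L$. For a large fixed $L$, Lemma 1 gives $\sum W_if(X_i)\ge r/2$. Only $O_P(r^{-2})$ terms are nonzero, so $r^2/\sum W_i^2=O_P(1)$.

Consequently $\max W_i^2/\sum W_i^2\to0$, and Lyapunov's theorem applies conditionally on the design. The weighted law of large numbers and the continuity of $m$ give $\hat\sigma^2/\sum W_i^2V[Y\mid X=X_i]\to1$. At distinct points the windows are disjoint with probability tending to one, which gives conditional independence. This proves (ii).

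## 4. Proof of Theorem 2: sufficiency

For a measure $\Theta$, put $\Theta^{x,r}(S)=\Theta(x+\delta_rS)/\mu(B(x,r))$. The following lemma replaces Lebesgue's theorem, which says nothing about $Dm$ on a set of Lebesgue measure zero.

**LEMMA 3.** *Let $\mu$ be thick and $T$ admissible. Put $a=dT/d\mu$ and $A_x=\sum a_\alpha(x)\partial^\alpha$.*

(i) *For $\mu$-almost every $x$, every vague limit $\nu$ of $\mu^{x,r}$ as $r\to0$ satisfies $\int A_x\varphi\,d\nu=0$ for all test functions $\varphi$.*

(ii) *Let $m\in H$. For $\mu$-almost every $x$, $\langle\varphi,A_xm\rangle_{x,r}\to0$ for all test functions with $\int\varphi=0$.*

PROOF. For a test function $\varphi$, each $Q_i\varphi$ belongs to $C_0(R^d\times(R\setminus\{0\}))$. By (3) and the Hahn–Banach and Riesz theorems, there are finite signed measures $\Lambda_0,\Lambda_i$ with
$$\int D\varphi\cdot dT=\int\varphi\,d\Lambda_0+\sum_i\int Q_i\varphi\,d\Lambda_i.$$
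Restrict each $|\Lambda_i|$, $i\ge1$, to $|t|<\tau$, and let $\rho_\tau$ be the sum of the images under $(y,t)\mapsto y$ and $(y,t)\mapsto y+te_i$. The mass of $\rho_\tau$ tends to zero with $\tau$. Thus at almost every $x$ the derivatives of $|\Lambda_0|$ and $\rho_\infty$ with respect to $\mu$ are finite, and those of $\rho_{1/j}$ tend to zero.

Take $\varphi(y)=r\Phi(\delta_r^{-1}(y-x))$, where $\Phi$ is a test function supported in a fixed $B(0,R)$ with $\|\Phi\|+[\Phi]\le1$. Then $|\varphi|\le r$ and $|Q_i\varphi|\le1$. Moreover $Q_i\varphi$ vanishes unless $y$ or $y+te_i$ lies in $B(x,Rr)$, and by (5) it tends to zero uniformly on $|t|\ge\tau$. Letting $r\to0$ and then $\tau\to0$, we obtain
$$\sup_\Phi\Big|\int D\Phi\cdot dT^{x,r}\Big|\to0. \tag{7}$$
Together with (4), this proves (i).

For (ii), choose $\tau\to0$ along a sequence for which the measures $D(\psi_\tau*m)\cdot T$ converge vaguely to a finite signed measure $\Theta$. Let $x$ satisfy (2), (7), and (4) for $T$ and $\Theta$. Put $c_0=(d\Theta/d\mu)(x)$ and $M(u)=m(x+\delta_ru)/r$, so that $[M]=[m]$. Define $M^\tau$ in the same way from $\psi_\tau*m$.

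Apply (7) to $\Phi=\varphi\,(M^\tau-\psi_\epsilon*M)$, where $\varphi$ is any fixed test function. By (5), $\|\Phi\|+[\Phi]\le C_\varphi[m]$ for small $\tau$. Expand $D\Phi$ by Leibniz's rule and let $\tau\to0$. Every term in which $\varphi$ is differentiated contains a derivative $\partial^\beta(M-\psi_\epsilon*M)$ with $|\beta|_s<1$, to which (5) applies. Using (4) to replace $\Theta$ by $c_0\mu$ and $T$ by $a(x)\mu$, we find
$$\lim_{\epsilon\to0}\limsup_{r\to0}\Big|\int\varphi\,(c_0-\psi_\epsilon*A_xM)\,d\mu^{x,r}\Big|=0.$$

Every sequence $r\to0$ has a subsequence along which $\mu^{x,r}\to\nu$ vaguely and $A_xM\to F$ weak-star in $L^\infty(R^d)$. Then $\psi_\epsilon*A_xM\to\psi_\epsilon*F$ locally uniformly. The last display shows that $\psi_\epsilon*F\to c_0$ weak-star in $L^\infty(\nu)$ as $\epsilon\to0$. By (2), $\nu$ dominates a multiple of Lebesgue measure, so $F=c_0$ almost everywhere. Hence $A_xM\to c_0$ weak-star, which proves (ii).

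Now assume (a), so that $A_x\ne0$ almost everywhere. The symbol of $A_x^*\partial_1$, where $A_x^*$ is the formal adjoint, vanishes only on a Lebesgue null set. By Plancherel's theorem, the functions $A_x^*\varphi$ with $\varphi$ a test function of integral zero are dense in $L^2$. For each $j$ we can therefore choose such a $\varphi_{j,x}$, measurably from a countable family, so that
$$k_{j,x}=\psi_{1/j}-A_x^*\varphi_{j,x}\qquad\text{satisfies}\qquad\|k_{j,x}\|_2^2\le c(x)/(6j^2).$$
The correction reduces the variance, and by Lemma 3 its contribution to the bias is negligible:
$$|\langle k_{j,x},m\rangle_{x,r}-m(x)|\le r\{C[m]/j+b_j(x,r)\},\qquad b_j(x,r)=|\langle\varphi_{j,x},A_xm\rangle_{x,r}|\to0.$$
The speed of this convergence is unknown, so $j$ must be chosen from the data.

We have $b_j(x,r)\le B_j(x)[m]$, where $B_j$ is finite and does not depend on $m$. Almost all of $\mu$ is carried by countably many disjoint sets on each of which every $B_j$ is bounded. It suffices to construct the estimate on one such set $\Omega$, where $B_j\le\bar B_j$, say.

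Split the sample in half, and apply Lemma 2 to the first half with $r=r_n(x)$, $K=k_{j,x}$ and $\eta=1/j$. With probability tending to one there are weights satisfying the second part of (6) and $\sum W_i^2\le r^2/j^2$. Take those of least norm and put $\hat f_j(x)=\sum W_iY_i$.

Since $\mu$ has no atoms,
$$v_n=\int(nr_n^2)^{-1}d\mu\le\int\mu(B(x,r_n(x)))\,\mu(dx)\to0.$$
Let $\Omega_n$ be the set of $x\in\Omega$ at which the weights exist for all $j\le J_n$. Choose $J_n\to\infty$, depending on $\mu$ only, so slowly that
$$E\mu(\Omega\setminus\Omega_n)\to0,\qquad J_n/n\to0,\qquad v_n\sum_{j\le J_n}(1+\bar B_j^2)\to0.$$
Put $U_j=(\hat f_j-m)/r_n$ on $\Omega_n$ and $U_j=0$ elsewhere. Then $EU_j(x)^2\le C/j^2+2b_j(x,r_n(x))^2$, so by dominated convergence
$$\limsup_nE\int U_j^2\,d\mu\le C/j^2. \tag{8}$$

Let $P'$ denote averaging over the second half of the sample. Choose $\hat j\le J_n$ to minimize $P'[1_{\Omega_n}(Y-\hat f_j)^2/r_n^2]$. Apart from a term free of $j$, this criterion equals $P'U_j^2-2Z_j$, where $Z_j=P'[(Y-m)U_j/r_n]$. Since $EZ_j^2\le C(1+\bar B_j^2)v_n$, we have $\max_j|Z_j|\to0$ in probability. Thus $P'U_{\hat j}^2\le P'U_j^2+o_P(1)$ for each fixed $j$, and (8) gives $P'U_{\hat j}^2\to0$.

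By Chebyshev's inequality, $P'\min(1,U_j^2)-\int\min(1,U_j^2)\,d\mu\to0$ in probability, uniformly in $j\le J_n$. Hence $\hat f_{\hat j}$ satisfies (b) on $\Omega$.

To obtain (c) from (b), attach independent standard normal variables to the cells of a grid of mesh $1/n$. Add to the estimate $r_n(x)$ times the variable of the cell containing $x$. Finally, (c) with $p=1$ gives (d).

## 5. Proof of Theorem 2: necessity

Suppose that $\mu$ is regular, that (d) holds, and that (a) fails.

Choose admissible $T^1,T^2,\dots$ for which the union of the sets $\{dT^j/d\mu\ne0\}$ has maximal measure. Normalize them so that their masses and their constants in (3) are at most one. If the $c_j$ are independent and uniform on $[0,1]$, then $\sum2^{-j}c_jT^j$ is admissible. By Fubini's theorem, its derivative is almost surely nonzero almost everywhere on the union. Since (a) fails, the union does not have full measure.

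There is therefore a compact set $K$ in the support of $\mu$, with $\mu(K)>0$, such that *every admissible $T$ is singular with respect to $\mu|_K$*. Shrinking $K$, we may suppose that the regularity condition holds uniformly on it. Note that $r_n\to0$ uniformly on $K$.

Let $\mathcal K=\{m\in H:\|m\|\le1,\ [m]\le1\}$. It is complete in the supremum norm. The next lemma shows that all its open subsets leave room for perturbations of the same seminorm.

**LEMMA 4.** *For every nonempty open $O\subset\mathcal K$ there are $m_0\in O$ and an open set $U$ with $\mu(K\cap U)>\mu(K)/2$, such that $m_0+h\in O$ for every test function $h$ supported in $U$ with $[h]\le\frac12$ and $\|h\|$ sufficiently small.*

PROOF. By mollifying and scaling, choose a smooth $m\in O$ with bounded derivatives, and $0<\eta<\frac14$, such that $\|m\|,[m]\le1-2\eta$ and $O$ contains all members of $\mathcal K$ within $2\eta$ of $m$.

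If $\mathcal D$ is empty, take $m_0=m$ and $U=R^d$. Otherwise consider two convex subsets of $C_0(R^d;R^{\mathcal D})$:
$$\mathcal U=\{D\varphi+f:\ \varphi\text{ a test function},\ \|\varphi\|+[\varphi]_0<\eta,\ \|f\|<\eta\},$$
$$\mathcal V=\Big\{\omega Dm:\ \omega\in C_c,\ 0\le\omega\le1,\ \int_K(1-\omega)\,d\mu<\mu(K)/8\Big\}.$$
The first is open and symmetric. If the two were disjoint, the separation theorem would give a finite vector measure $T$ with $0<\sup_{\mathcal U}T\le\inf_{\mathcal V}T<\infty$. This $T$ would be admissible, and hence singular with respect to $\mu|_K$. We could then choose $\omega$ as in $\mathcal V$ with $\int\omega\,d|T|$ arbitrarily small, a contradiction.

Thus $\|D\varphi-\omega Dm\|<\eta$ for some such $\varphi$ and $\omega$. Put $m_0=m-\varphi$ and $U=\{\omega>\frac34\}$. Then $\|m_0\|,[m_0]\le1-\eta$, $|Dm_0|<\frac12$ on $U$, and $\mu(K\cap U)>\mu(K)/2$. In particular $\|D(m_0+h)\|\le1$.

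In either case it remains to bound $Q_i(m_0+h)$. Since $m_0$ has bounded derivatives, $|Q_im_0|\le\frac12$ for $|t|\le t_0$, for some $t_0>0$. For $|t|>t_0$, (5) gives $|Q_ih|\le\eta$ once $\|h\|$ is small. This proves the lemma.

We next make the convergence in (d) locally uniform. Put
$$e(m,x)=|P_m\{m(x)\in I_n(x)\}-q|,\qquad\ell(m,x)=P_m\{|I_n(x)|>Rr_n(x)\},$$
$$\mathcal E_n(m)=\int_K\int_0^1e(m+u,x)\,du\,\mu(dx),\qquad\mathcal L_n(m)=\int_K\int_0^1\ell(m+u,x)\,du\,\mu(dx).$$
By Pinsker's inequality, for every event $A$,
$$|P_m(A)-P_{m'}(A)|\le\tfrac12n^{1/2}\|m-m'\|_{L^2(\mu)}. \tag{9}$$
Hence $\mathcal L_n$ is continuous on $\mathcal K$. So is $\mathcal E_n$: the functions $m'+u$ and $m+u+m'(x)-m(x)$ agree at $x$, so (9) and a translation in $u$ give $|\mathcal E_n(m)-\mathcal E_n(m')|\le(2+n^{1/2})\|m-m'\|$.

By (d), for each $m$ we have $\mathcal E_n(m)\to0$ and $\lim_{R\to\infty}\limsup_n\mathcal L_n(m)=0$. Put $c=\mu(K)/2$. Baire's theorem gives $R$ and a nonempty open $O_1\subset\mathcal K$ such that
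$$\mathcal L_n\le cq/20\quad\text{on }O_1\text{, for all large }n. \tag{10}$$

We now fix constants. Put $V=8R/q$ and $\gamma=2^{\max s_i}$, and take $L\ge\max(1,8V[\zeta])$. Since $nr_n^2\mu(B(x,r_n/2))<4$, regularity gives $\epsilon\in(0,1)$ and $\Lambda$ such that, on $K$ and for large $n$,
$$nr_n^2\mu(B(x,\epsilon r_n))\le(q/2V)^2,\qquad nr_n^2\mu(B(x,2\gamma^2Lr_n))\le\Lambda. \tag{11}$$
Choose $\lambda_0>0$ with $\lambda_0[\zeta](1/L+2/\epsilon)\le\frac18$.

For $z\in K$, let the *level* of $z$ be the power $t$ of two with $t<r_n(z)\le2t$. Define a wide bump, a narrow bump, and a combination of the two:
$$\zeta^+=t\zeta(\delta_{Lt}^{-1}(\cdot-z)),\qquad\zeta^-=t\zeta(\delta_{\epsilon t/2}^{-1}(\cdot-z)),\qquad h_z=\theta\zeta^++\lambda(\zeta^+-\zeta^-).$$
For $(\theta,\lambda)\in[0,V]\times[-\lambda_0,\lambda_0]$ we have $[h_z]\le\frac14$. We write Av for the average over this rectangle.

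**LEMMA 5.** *There is a constant $M$ such that, for large $n$ and all $m\in H$, $z\in K$ of level $t$, and $x\in K\cap B(z,\epsilon t/2)$ of the same level,*
$$\ell(m,x)\ge q/4-M\,\mathrm{Av}\,e(m+h_z,x).$$

PROOF. We have $h_z(x)=\theta t$, whatever the value of $\lambda$. Thus the coverage probability
$$F(\lambda)=P_{m+h_z}\{m(x)+\theta t\in I_n(x)\}$$
is the probability of one fixed event. The normal likelihood ratio extends $F$ to an entire function. Since $|\zeta^+-\zeta^-|\le t\le1$, (11) gives
$$|F(\lambda)|\le\big(E\exp\{\tfrac12(\operatorname{Im}\lambda)^2(\zeta^+-\zeta^-)^2(X)\}\big)^n\le\exp(\Lambda e^{|\lambda|^2/2}).$$

For some $M$, depending only on $q,V,\Lambda,\lambda_0$,
$$F(-\theta)\ge\tfrac34q-\frac M{2\lambda_0}\int_{-\lambda_0}^{\lambda_0}|F(\lambda)-q|\,d\lambda.$$
Otherwise Montel's theorem would give an entire limit function equal to $q$ on $[-\lambda_0,\lambda_0]$ and at most $\frac34q$ at a point of $[-V,0]$.

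At $\lambda=-\theta$ the perturbation reduces to $\theta\zeta^-$. By (9) and (11), removing it changes probabilities by at most $q/4$. Averaging over $\theta$, we obtain
$$\frac1V\int_0^VP_m\{m(x)+\theta t\in I_n(x)\}\,d\theta\ge q/2-M\,\mathrm{Av}\,e(m+h_z,x).$$
The left side is at most $\ell(m,x)+2R/V=\ell(m,x)+q/4$, which proves the lemma.

It remains to apply Lemma 5 at many places at once. Call a subset of $K$ *separated* if none of its points lies in $B(z,\epsilon t/2)$ for another of its points $z$ of the same level $t$. Call distinct points $z,z'$, of levels $t\ge t'$, *neighbors* if $B(z,2Lt)$ meets $B(z',2Lt')$. In that case $B(z',2t')\subset B(z,2\gamma^2Lt)$, so (11) gives $1/(4nt'^2)\le\Lambda/(nt^2)$. Neighbors thus have comparable levels. By comparing volumes, each point of a separated set has at most $N_0$ neighbors in it, with $N_0$ independent of $n$.

Put $p_0=1/(2N_0+2)$. A second application of Baire's theorem gives a nonempty open $O_2\subset O_1$ such that
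$$\mathcal E_n\le p_0cq/(20M)\quad\text{on }O_2\text{, for all large }n. \tag{12}$$
Apply Lemma 4 to $O_2$, and choose a compact $G\subset K\cap U$ with $\mu(G)\ge c$. Fix a large $n$ and a maximal separated subset $Z$ of $G$. It is finite, because $r_n\ge n^{-1/2}$.

Mark the points of $Z$ independently with probability $p_0$, and retain the marked points having no marked neighbor. Let $h$ be the sum of the $h_z$ over retained points, with independent uniform parameters $(\theta,\lambda)$. The summands have disjoint supports, so $[h]\le\frac12$. For large $n$ these supports lie in $U$ and $\|h\|$ is small. Hence $m_0+h\in O_2$ for every realization.

Let $x\in G$. By maximality, $x\in B(z,\epsilon t/2)$ for some $z\in Z$ of the same level $t$. Let $A$ be the event that no neighbor of $z$ is marked. On $A$, the sum $h'$ of the other retained terms does not depend on the mark or the parameters of $z$. Apply Lemma 5 to $m_0+u+h'$, and note that $(1-p_0)P(A)\ge\frac12$. We get
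$$\begin{aligned}E\,\ell(m_0+u+h,x)&\ge(1-p_0)E[1_A\,\ell(m_0+u+h',x)]\\&\ge q/8-M\,E[1_A\,\mathrm{Av}\,e(m_0+u+h'+h_z,x)]\\&\ge q/8-(M/p_0)\,E\,e(m_0+u+h,x).\end{aligned}$$
Integrating over $u\in[0,1]$ and $x\in G$, and using (10) and (12), gives $cq/20\ge cq/8-cq/20$. This is false, and Theorem 2 is proved.

## 6. Proof of the corollaries

If $\mathcal D$ is nonempty, taking each $T_\alpha$ to be a normal distribution shows that every design with a density satisfies (a). For the anisotropic Hölder class with no integer exponent, $\mathcal D$ is empty. Then (a) fails, and the set $K$ of Section 5 can be placed inside any set of positive measure. If $d=1$ and $s_1$ is an integer, an admissible $T$ has a measure as its derivative of order $s_1$, and so has a density. Corollary 1 follows.

For Corollary 2, integration by parts gives $|\mu_j(S)-\mu_{j-1}(S)|\le C_j/N_j$ for all coordinate rectangles $S$, bounded or not, where $C_j$ depends only on the earlier choices. Take $N_j\ge N_{j-1}^{4d}$ so large that $C_j\le N_j^{1/3}$. The distribution functions of $\mu_j$ then converge uniformly to that of a finite measure $\mu_\infty$, with error $O(N_{j+1}^{-2/3})$.

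Fix $x$ and a bounded rectangle $S$ of positive volume. For small $t$, choose $j$ so that $N_{j+1}^{-1/(2d)}\le t<N_j^{-1/(2d)}$. Since $tN_{j-1}\to0$, the ratio $f_{j-1}(y)/f_{j-1}(x)$ tends to one uniformly on $x+tS$. Also $N_{j+1}^{-2/3}=o(2^{-j}t^d)$ and $f_j\ge2^{-j}f_0$. Therefore
$$\mu_\infty(x+tS)\sim f_{j-1}(x)\int_{x+tS}\{1+\tfrac12\cos(N_j\,\xi_j\cdot y)\}\,dy. \tag{13}$$
It follows that the normalized measure $\mu$ is thick.

Suppose that (a) holds. Taking $t=1/N_j$ in (13) and passing to subsequences, we find for each $i\le l$ a limit $\nu$ with density proportional to $1+\frac12\cos(\xi_i\cdot u+\vartheta)$. By Lemma 3(i), for almost every $x$ the nonzero polynomial $\sum a_\alpha(x)\xi^\alpha$ vanishes at every $\xi_i$.

Conversely, let $A(\xi)=\sum_{|\alpha|=s}a_\alpha\xi^\alpha$ be nonzero and vanish at every $\xi_i$. Since the term of order $N_j^s$ vanishes, $A(\partial)(f_j-f_{j-1})$ is the real part of a sum of terms
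$$N_j^b\,F(y)\,e^{iN_j\xi_j\cdot y},\qquad b\le s-1,$$
with $F$ a Schwartz function independent of $N_j$. Each such term equals $(\xi_j\cdot\partial)^s\{i^{-s}N_j^{b-s}Fe^{iN_j\xi_j\cdot y}\}$ plus terms of the same form with smaller $b$. Repeating this until $b<0$, we obtain
$$A(\partial)(f_j-f_{j-1})=(\xi_j\cdot\partial)^sF_j+G_j,\qquad\|F_j\|_1+\|G_j\|_1\le C_j'/N_j.$$
We fix one such $A$ for each degree that has one, and take $N_j$ so large that the last bound is at most $2^{-j}$ for all degrees $s\le j$.

For every $J$, the distribution $A(\partial)\mu_\infty-\sum_{j>J}(\xi_j\cdot\partial)^sF_j$ is then a finite measure. It defines an admissible $T^J$ within $O(2^{-J})$ of $(a_\alpha\mu_\infty)$ in total variation. Hence $\mu\{dT^J/d\mu\ne0\}\to1$, and the random combination used at the start of Section 5 gives (a).

Finally, a nonzero form of degree $s$ in two variables can vanish on $l$ distinct lines if and only if $l\le s$. This completes the proof.
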